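\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\title[A Routh--Hurwitz Type Criterion for Finite-Time Tracking]{A Routh--Hurwitz Type Criterion for Local Finite-Time Tracking in Higher-Order Pursuer--Evader Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\osc}{osc}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}

\begin{document}

\begin{abstract}
We study, near the origin, the error equation $x^{(n)}=-\sum_{j<n}k_j\sgn(x^{(j)})|x^{(j)}|^{\alpha_j}$ of a pursuer--evader pair of arbitrary order. The gains are positive, and the exponents $\alpha_j\in(0,1]$ need not satisfy any homogeneity relation. Put $\alpha_n=1$. Under one condition on the Newton polygon of the exponents, which is automatic for $n\le3$, we prove that the inequalities
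\[
3\alpha_j\alpha_{j+3}>\alpha_j\alpha_{j+1}+\alpha_{j+1}\alpha_{j+2}+\alpha_{j+2}\alpha_{j+3},\qquad 0\le j\le n-3,
\]
give asymptotic stability for all constant gains. Under the same condition and for nondegenerate exponents, reversing one of them gives instability for all constant gains. In the stable case, an explicit condition on $\alpha_0,\alpha_1,\alpha_2$ decides whether the convergence takes finite time. When the gains may vary in time between arbitrary positive bounds, no condition on the polygon is needed: local finite-time stability holds for all such gains exactly when the sequence $1/\alpha_j$ is strictly decreasing and strictly concave.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

A pursuer seldom commands its acceleration directly. A drone has to tilt before it can accelerate sideways, an engine answers the throttle with a lag, and a regulator with integral action carries an extra state. In each case the tracking error obeys an equation of order at least three. If the error must vanish in finite time, a standard choice is to feed back fractional powers of the error and of its derivatives.

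Feedback with fractional powers has been studied in many settings. These include second-order systems \cite{Ha,Sh,ZSZ}; homogeneous laws for chains of integrators \cite{BB,WCM}; sliding-mode control \cite{DLL}; homogeneous approximation \cite{APA}; and the pursuer--evader model of Shim and Ahn \cite{SA}, which is our starting point.

However, in order three and higher, the finite-time results that we know for a sum of such powers rest on exact or approximate homogeneity, as does the analysis in \cite{SA}. Homogeneity leaves only one of the $n$ exponents free. For linear feedback, success or failure is decided by the Routh--Hurwitz criterion, and we know of no counterpart for fractional powers. This leads to the following question:

\begin{quote}
``For which exponents does a feedback of order $n$ bring the pursuer onto a nearby evader, and when does it do so in finite time?''
\end{quote}

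To formulate it, let $n\ge2$ and $\sig_\alpha(u):=\sgn(u)|u|^\alpha$, acting on vectors componentwise. A pursuer $X$ and an evader $X^*$ in $\mathbb R^d$ move according to
\[
X^{(n)}=\underbrace{-\sum_{j<n}\kappa_j\sig_{\alpha_j}\big((X-X^*)^{(j)}\big)}_{\text{tracking forces}},\qquad
X^{*(n)}=\underbrace{-\sum_{j<n}\kappa^*_j\sig_{\alpha_j}\big((X-X^*)^{(j)}\big)}_{\text{evading forces}}.
\]
For $n=2$ this is the model of \cite{SA} with one pair and constant kernels. We assume that the pursuer is the stronger one, so that $k_j:=\kappa_j-\kappa_j^*>0$. Each component $x$ of $X-X^*$ then solves
\begin{equation}\label{main}
x^{(n)}=-\sum_{j=0}^{n-1}k_j\sig_{\alpha_j}\big(x^{(j)}\big),\qquad 0<\alpha_j\le1 .
\end{equation}
This is also the chain of $n$ integrators under fractional-power feedback. We write $y_j:=x^{(j)}$ and $y:=(y_0,\dots,y_{n-1})$. Uniqueness is not assumed, and stability always refers to all solutions.

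\begin{definition}\label{D1.1}\emph{(Local tracking success or failure)}
\begin{enumerate}
\item \emph{(Asymptotic tracking):} The origin of \eqref{main} is locally asymptotically stable.
\item \emph{(Finite-time tracking):} The origin is Lyapunov stable, and every solution starting near it vanishes after a finite time.
\item \emph{(Tracking failure):} The origin is not Lyapunov stable.
\item \emph{(Robust finite-time tracking):} For every $K\ge1$, property $(2)$ holds for all continuous gains $k_j(t)\in[K^{-1},K]$, with neighborhoods that do not depend on the choice of these gains.
\end{enumerate}
\end{definition}

The last notion describes an evader that may modulate its forces. Our criteria use the numbers $\alpha_n:=1$, $\beta_j:=1/\alpha_j$ and
\begin{align}
\Delta_j&:=3\alpha_j\alpha_{j+3}-\alpha_j\alpha_{j+1}-\alpha_{j+1}\alpha_{j+2}-\alpha_{j+2}\alpha_{j+3},\qquad 0\le j\le n-3,\label{Delta}\\
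\nu&:=\min\Big\{\beta_0-\beta_1,\ 1+\frac{\beta_0-\beta_2}{2}-\frac{\beta_0+\beta_2}{2\beta_1}\Big\}.\label{nu}
\end{align}
The argument and its conclusions are as follows.

\begin{itemize}
\item (Step A): We form the upper concave hull of the points $(j,\beta_j)$. Each edge of this polygon carries a motion with its own time scale. An edge of length one is a relaxation, and an edge of length two is an oscillator. For constant gains we assume that each edge of length two comes first or follows an edge of length one. This assumption, called $(\cH2)$, always holds for $n\le3$.

\item (Step B): We estimate how closely the faster motions follow the slower ones. The damping of an oscillator can be smaller than its restoring force by a power of the amplitude. We therefore determine to leading order the energy that it receives from its two neighbors.

\item (Step C): Under $(\cH2)$, and outside a null set of exponents, we prove that tracking fails for all constant gains if some $\Delta_j$ is negative (Theorem \ref{T3.1}).

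\item (Step D): Under $(\cH2)$, we prove asymptotic tracking for all constant gains if every $\Delta_j$ is positive. It takes finite time exactly when $\nu>0$ (Theorem \ref{T3.2}).

\item (Step E): For all $n\ge 2$ and all exponents in $(0,1]$, we prove that robust finite-time tracking holds if and only if
\begin{equation}\label{concave}
0<\beta_0-\beta_1<\beta_1-\beta_2<\dots<\beta_{n-1}-\beta_n
\end{equation}
(Theorem \ref{T3.3}).
\end{itemize}

In particular, for $n=3$, almost every triple of exponents and any constant positive gains, finite-time tracking holds if and only if
\[
3\alpha_0>\alpha_0\alpha_1+\alpha_1\alpha_2+\alpha_2
\qquad\text{and}\qquad
\alpha_0<\alpha_1<\frac{2\alpha_0\alpha_2+\alpha_2-\alpha_0}{\alpha_0+\alpha_2}.
\]

Section \ref{sec:2} introduces the polygon, proves an estimate for fractional powers of smooth functions, and reviews earlier work. Section \ref{sec:3} contains the three theorems and their proofs. Section \ref{sec:4} lists the cases that remain open.

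\section{Preliminaries}\label{sec:2}

This section collects two elementary tools and then compares our setting with the literature.

\subsection{The Newton polygon of the exponents}\label{sec:2.1}
Let $j\mapsto b_j$ be the least concave majorant of $j\mapsto\beta_j$ on $[0,n]$. Its \emph{vertices} are $0$, $n$ and the integers where its slope changes. An \emph{edge} is an interval $[i,i']$ between consecutive vertices, and a \emph{unit edge} is one of length one. To an edge we attach its \emph{rate} $w$, its line $\ell$ and the numbers $\theta_j$, defined by
\[
w:=\frac{\beta_i-\beta_{i'}}{i'-i},\qquad \ell(j):=\beta_i-(j-i)w,\qquad \theta_j:=\alpha_j\ell(j)-1\quad(0\le j\le n).
\]
The rates increase strictly from left to right. Moreover $\theta_j\ge0$, $\theta_i=\theta_{i'}=0$, and $\theta_j>0$ for $j\notin[i,i']$.

\begin{definition}\label{D2.1}\emph{(Good edges)}
An edge is \emph{good} if it is a unit edge, or if it has the form $[i,i+2]$ and $\theta_{i+1}<\theta_j$ for each $j\in\{i-1,i+3\}\cap[0,n]$. For a good edge starting at $i$, we put $\nu_i:=w$ in the first case and $\nu_i:=w-\theta_{i+1}$ in the second.
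\end{definition}

\begin{lemma}\label{L2.1}\emph{(Algebra of the polygon)}
\begin{enumerate}
\item For an edge $[i,i+2]$, the differences $\theta_{i+3}-\theta_{i+1}$ and $\theta_{i-1}-\theta_{i+1}$ have the signs of $\Delta_i$ and $\Delta_{i-1}$, respectively, whenever they are defined.
\item All edges are good if and only if all $\Delta_j$ are positive. In that case $\nu_0=\nu$.
\item Let $[i-1,i]$ and $[i,i+2]$ be edges with rates $w_-<w$, and let $\theta_j$ refer to the second one. Then
\[
\theta_{i-1}\le w-w_-,\qquad \theta_j\ge\max\{1,(i-j)\alpha_j\}\,\theta_{i-1}\quad(0\le j<i).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Multiplying $\Delta_j$ by $\beta_j\beta_{j+1}\beta_{j+2}\beta_{j+3}$ gives
\[
D_j:=3\beta_{j+1}\beta_{j+2}-\beta_j\beta_{j+1}-\beta_j\beta_{j+3}-\beta_{j+2}\beta_{j+3}.
\]
This expression vanishes on arithmetic progressions and is strictly decreasing in $\beta_j$ and in $\beta_{j+3}$.

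\noindent$\bullet$ (Proof of (1)): Direct substitution gives
\[
2\beta_{i+1}\beta_{i+3}(\theta_{i+3}-\theta_{i+1})=D_i,\qquad 2\beta_{i-1}\beta_{i+1}(\theta_{i-1}-\theta_{i+1})=D_{i-1}.
\]

\noindent$\bullet$ (Proof of (2)): Suppose that all edges are good. If $j+1$ or $j+2$ is the midpoint of an edge, then $D_j>0$ by (1). Otherwise $[j+1,j+2]$ is an edge, and $\beta_j,\beta_{j+3}$ lie strictly below its line. Hence $D_j>0$ again.

Conversely, $D_j>0$ means that $\beta_{j+3}/\beta_{j+1}<\Phi(\beta_{j+2}/\beta_j)$, where $\Phi(a):=(3a-1)/(a+1)$ is increasing. The line $\ell$ of any edge satisfies this relation with equality. Thus $\theta_{j+2}\ge\theta_j$ implies $\theta_{j+3}>\theta_{j+1}$. On an edge $[i,i']$ of length at least three, starting from $\theta_{i+2}\ge\theta_i$, we would reach $0=\theta_{i'}>\theta_{i'-2}$, which is impossible. So all edges have length at most two, and they are good by (1).

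In that case the first edge is a unit edge exactly when $2\beta_1>\beta_0+\beta_2$. This is also the condition for the first entry of \eqref{nu} to be smaller than the second. Hence $\nu_0=\nu$.

\noindent$\bullet$ (Proof of (3)): We have $w-w_-=\beta_{i-1}\theta_{i-1}$ and $\beta_{i-1}\ge1$. For $m=i-j$, concavity gives $\beta_j\le\beta_i+mw_-\le m\beta_{i-1}$. Therefore
\[
\theta_j\ge m\alpha_j(w-w_-)=m\alpha_j\beta_{i-1}\theta_{i-1}\ge\max\{1,m\alpha_j\}\,\theta_{i-1}.\qedhere
\]
\end{proof}

\subsection{Variation of fractional powers}\label{sec:2.2}
We write $\osc_I\varphi:=\sup_I\varphi-\inf_I\varphi$, and we often use the inequality $|\sig_\alpha(a)-\sig_\alpha(b)|\le2|a-b|^\alpha$. The next lemma limits the work that a slow variable can do on a fast oscillator. Its proof groups critical points, an idea from the regularity theory of roots of smooth functions \cite{GG}.

\begin{lemma}\label{L2.2}\emph{(Variation estimate)}
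Let $m,N\ge1$ be integers, $\alpha\in(0,1]$, and $z\in C^m([0,N])$ with $|z^{(m)}|\le A$. Then
\[
\sum_{l=1}^N\osc_{[l-1,l]}\sig_\alpha(z)\le m\osc_{[0,N]}\sig_\alpha(z)+2(m+1)A^\alpha N^{\max\{1,m\alpha\}}.
\]
\end{lemma}

\begin{proof}
From left to right, collect the unit intervals into blocks, closing a block as soon as it contains at least $m$ zeros of $z'$. On a completed block of length $L$, Rolle's theorem gives $\osc z\le AL^m$. Before the last unit interval of the block, $z$ has at most $m$ intervals of monotonicity. So the block contributes at most $2(m+1)(AL^m)^\alpha$. Summing over the blocks, we have $\sum L^{m\alpha}\le N^{\max\{1,m\alpha\}}$. A final incomplete block contributes at most $m\osc_{[0,N]}\sig_\alpha(z)$.
\end{proof}

\subsection{Previous results}\label{sec:2.3}
Shim and Ahn \cite{SA} treat several second-order pairs coupled by flocking. For constant kernels their finite-time theorem requires $2\beta_1=\beta_0+1$ in our notation. For one second-order equation, nonhomogeneous exponents were studied by Haimo \cite{Ha}, and finite-time stability for $\alpha_0<\alpha_1<1$ is proved in \cite{ZSZ}. Our contribution concerns $n\ge3$.

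For general $n$, Bhat and Bernstein \cite{BB} prove global finite-time stability when the gains are the coefficients of a Hurwitz polynomial and $(\beta_j)$ is a decreasing arithmetic progression with a small difference. Then every $\Delta_j$ vanishes. Thus the homogeneous exponents lie on the boundary between the two cases of our criterion. Lyapunov functions for third-order nonlinear equations go back to Barbashin \cite{Ba}. His stability condition bounds the slope of the position feedback, which is infinite at the origin when $\alpha_0<1$.

The inequalities $\Delta_j>0$ have a linear analogue. For a polynomial $\sum a_js^j$ with positive coefficients, the conditions $a_{j+1}a_{j+2}>a_ja_{j+3}$ are necessary for Hurwitz stability. They become sufficient once the right-hand sides are multiplied by $2.15$; see \cite{KV,LS}. Our proofs also borrow three classical ideas: Newton polygons for differential equations \cite{Br}, the separation of several time scales \cite{Ti}, and averaging in Lyapunov's generalized polar coordinates. We prove the required estimates directly, since the vector field is not Lipschitz and the limiting fast systems may be undamped.

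\section{Local tracking success or failure}\label{sec:3}

We first rewrite \eqref{main} as a balance of forces. With $f_j:=k_j\sig_{\alpha_j}$ and $k_n:=1$, it reads $\sum_{j=0}^nf_j(y_j)=0$. For a vertex $i$ we set
\begin{gather*}
h_i:=-\sum_{j<i}f_j(y_j),\qquad R_i:=h_i-f_i(y_i)=\sum_{j>i}f_j(y_j),\\
W_i:=\max\big\{|R_i|,\ |y_j|^{1/b_j}\ (i<j<n)\big\}.
\end{gather*}
Thus $W_i$ measures how far $(y_i,\dots,y_{n-1})$ is from equilibrium under the load $h_i$. We have $W_n=0$, and $W_0$ is comparable to
\[
\|y\|:=\max_{j<n}|y_j|^{1/b_j}.
\]
For an edge $[i,i']$, a bound $W_i=O(\rho)$ as $\rho\to0$ is equivalent to the same bound for $R_i$, $W_{i'}$ and $|y_j|^{1/b_j}$ with $i<j<i'$. The same is true with $o(\rho)$.

Given an edge $[i,i']$ of length $m$ and a \emph{level} $\rho>0$, put
\[
s:=\frac{t-t_0}{\rho^w},\quad u:=\frac{y_i}{\rho^{\beta_i}},\quad h:=\frac{h_i}\rho,\quad r:=\frac{R_{i'}}\rho,\quad \eps_j:=\rho^{\theta_j},\quad g:=f_{i'}^{-1}.
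\]
The function $g$ is odd, increasing and $C^1$. Denoting $s$-derivatives by primes, we have $u^{(l)}=\rho^{-\ell(i+l)}y_{i+l}$ and
\begin{equation}\label{scaled}
u^{(m)}=g\Big(h-f_i(u)-\sum_{0<l<m}\eps_{i+l}f_{i+l}(u^{(l)})-r\Big).
\end{equation}

\subsection{Framework}\label{sec:3.1}
For constant gains we use the following conditions.
\begin{itemize}
\item $(\cH1)$ (Parameters): The gains $k_j$ are positive constants, and $\alpha_j\in(0,1]$.
\item $(\cH2)$ (Separation of oscillators): Each edge of length two is the first edge or is immediately preceded by a unit edge.
\item $(\cH3)$ (Nondegeneracy, used only for failure): No $\Delta_j$ vanishes, and $\beta_j<b_j$ whenever $j$ is interior to an edge of length at least three.
\end{itemize}

\begin{remark}\label{R3.1}
Condition $(\cH2)$ always holds for $n\le3$. For $n=4$ it excludes only the polygon with vertices $0,2,4$. Condition $(\cH3)$ holds outside finitely many algebraic hypersurfaces. Under $(\cH2)$, if an edge $[i,i']$ of rate $w$ is followed by a good edge, then
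\begin{equation}\label{gap}
\nu_{i'}>w.
\end{equation}
This is clear if the second edge is a unit edge, and otherwise it follows from Lemma \ref{L2.1}$(3)$.
\end{remark}

\begin{remark}\label{R3.2}\emph{(Examples)}
\begin{enumerate}
\item In every order, $\beta_j=1+n^2-j^2$ satisfies \eqref{concave}.
\item The triples $(\frac1{10},\frac19,\frac14)$ and $(\frac1{10},\frac19,\frac13)$ have the same polygon, with vertices $0,1,3$. The first has $\Delta_0=\frac1{90}$ and $\nu=1$, so it gives finite-time tracking for all constant gains. The second has $\Delta_0=-\frac{11}{135}$ and fails for all constant gains. Hence the polygon alone does not decide stability.
\item Adding a linear actuator lag to a second-order law gives $n=3$ and $\alpha_2=1$. If $\alpha_0<\alpha_1<1$, then $\Delta_0<-(1-\alpha_1)^2$. So every such lag makes the origin unstable, provided that $3\beta_1\ne2\beta_0+1$. This covers the homogeneous exponents $2\beta_1=\beta_0+1$.
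\end{enumerate}
\end{remark}

\subsection{Relaxation of the faster variables}\label{sec:3.2}
Throughout this subsection we assume $(\cH1)$ and $(\cH2)$. We consider arbitrary sequences of levels $\rho\to0$, each with a solution on a compact interval $J=[t_0,t_1]$, and we suppress the index of the sequence. The symbols $O$ and $o$ refer to this limit and are uniform on the time interval concerned. Since the sequences are arbitrary, we may pass to subsequences, and uniform statements follow by contradiction. We put
\[
\eta_i(T):=\sup\Big\{\sum_{j<i}\osc_If_j(y_j):\ I\subset J\text{ an interval},\ |I|\le T\Big\}.
\]

\begin{definition}\label{D3.1}\emph{(Relaxation property)}
Let a good edge start at $i$. Put $H=\rho$ and $T=\rho^{\nu_i}$. For a unit edge we allow, more generally, any $H\ge\rho$ with $T=\rho^{1-\beta_{i+1}}H^{\beta_i-1}$. We say that $(\cR_i)$ holds if the assumptions
\[
W_i(t_0)=O(\rho),\qquad h_i=O(H)\ \text{on }J,\qquad\eta_i(T)=o(\rho)
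\]
imply that $W_i=O(\rho)$ on $J$, and that $W_i(t)=o(\rho)$ for any times $t\in J$ with $(t-t_0)/T\to\infty$.

A vertex $i$ is \emph{regular} if all edges to its right are good and $(\cR_j)$ holds at every vertex $j$ with $i\le j<n$. In particular, $n$ is regular.
\end{definition}

\begin{lemma}\label{L3.1}\emph{(Reduction to one edge)}
Let $[i,i']$ be an edge with $i'$ regular. Suppose that $W_{i'}(t_0)=O(\rho)$, and that $R_i=O(\rho)$ and $y_j=O(\rho^{b_j})$ for $i<j<i'$ on $J$. If $i'<n$, suppose also that $\eta_i(\rho^{\nu_{i'}})=o(\rho)$. Then $W_{i'}=O(\rho)$ and $y_{i'}=O(\rho^{\beta_{i'}})$ on $J$. Moreover, $W_{i'}=o(\rho)$ after an initial layer of length $o(\rho^w)$.
\end{lemma}

\begin{proof}
We have $h_{i'}=R_i-\sum_{i<j<i'}f_j(y_j)=O(\rho)$. This settles the case $i'=n$. Otherwise, stop the solution when $W_{i'}$ reaches $\rho|\log\rho|$. Until then $f_{i'}(y_{i'})=O(\rho|\log\rho|)$. By \eqref{gap}, each $y_j$ with $i\le j<i'$ changes by $o(\rho^{b_j})$ in time $\rho^{\nu_{i'}}$. H\"older continuity of $f_j$ gives $\eta_{i'}(\rho^{\nu_{i'}})=o(\rho)$. So $(\cR_{i'})$ applies, and the stopping level is never reached. For the length of the layer we take $\rho^{\nu_{i'}}|\log\rho|$.
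\end{proof}

\begin{lemma}\label{L3.2}\emph{(Unit edges)}
If $[i,i+1]$ is an edge and $i+1$ is regular, then $(\cR_i)$ holds.
\end{lemma}

\begin{proof}
Let $|R_i(t_0)|\le A\rho$, and stop when $|R_i|$ reaches $(A+1)\rho$. Since $T\ge\rho^w$, Lemma \ref{L3.1} applies. In the initial layer $R_i$ changes by $o(\rho)$, and afterwards
\[
f_{i+1}(\dot y_i)=R_i+o(\rho).
\]
Fix $\kappa\in(0,1)$, and let $I$ be an interval after the layer on which $R_i\ge\kappa\rho$. There $\dot y_i\ge c\rho^{\beta_{i+1}}$, where $c>0$ depends on $\kappa$. Since $y_i=O(H^{\beta_i})$, the slope of $f_i$ is at least $cH^{1-\beta_i}$. Hence $f_i(y_i)$ increases over $I$ by at least $c\rho|I|/T$, while $h_i$ changes by $o(\rho)(1+|I|/T)$. So the increment of $R_i$ over $I$ is at most $o(\rho)-c\rho|I|/(2T)$.

The case $R_i\le-\kappa\rho$ is symmetric. Thus the stopping level is not reached, and $|R_i(t)|\le2\kappa\rho$ once $(t-t_0)/T$ is large. Since $\kappa$ is arbitrary, $(\cR_i)$ follows.
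\end{proof}

We will use Lemma \ref{L3.2} in the following uniform form. For each $A$ there are $L,\delta,\rho_0>0$ such that, if $\sigma\le H\le\rho_0$ and $|h_i|\le AH$ on an interval $I=[t',t]$ of length at least $L\sigma^{1-\beta_{i+1}}H^{\beta_i-1}$, then
\begin{equation}\label{halve}
W_i(t')\le2\sigma\quad\text{and}\quad\sum_{j<i}\osc_If_j(y_j)\le\delta\sigma\qquad\Longrightarrow\qquad W_i(t)\le\sigma .
\end{equation}

For an edge $[i,i+2]$ we write $p:=u'$, so that \eqref{scaled} becomes
\begin{equation}\label{osc}
u'=p,\qquad p'=g\big(h-f_i(u)-\eps_{i+1}f_{i+1}(p)-r\big).
\end{equation}
When $\eps_{i+1}\to0$, the estimate $r=o(1)$ is too weak to be compared with the damping. The next lemma gives the leading term of $r$.

\begin{lemma}\label{L3.3}\emph{(Lag of the faster variables)}
Let $[i,i+2]$ be an edge with $\theta_{i+1}>0$, and let $i+2<n$ be regular. Let $S$ be an $s$-interval of bounded length on which
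\[
W_{i+2}=o(\rho),\qquad\sum_{j<i}\osc f_j(y_j)=o(\rho),\qquad h\to\bar h,\qquad\|u-\bar u\|_{C^2(S)}\to0,
\]
where $\bar h$ is a constant and $\bar u$ is a nonconstant solution of $\bar u''=g(\bar h-f_i(\bar u))$. Then
\[
\int_S\Big|\frac r{\eps_{i+3}}-f_{i+3}(\bar u''')\Big|\,ds\to0 .
\]
The function $f_{i+3}(\bar u''')$ is integrable on $S$ and has the sign of $-\bar u'$ almost everywhere.
\end{lemma}

\begin{proof}
The function $\bar u$ is periodic, the zeros of $\bar u'$ are simple, and those of $\bar u$ and $\bar u''$ are isolated. Also $\bar u''$ is piecewise monotone, and $\bar u'''=-g'(\bar h-f_i(\bar u))f_i'(\bar u)\bar u'$ where $\bar u\ne0$. This gives the last assertion. Put
\[
\eps:=\eps_{i+3},\qquad\sigma_*:=\rho\eps,\qquad\omega:=W_{i+2}/\sigma_*,\qquad\xi:=r/\eps,
\]
so that $|\xi|\le\omega$ and $\sigma_*^{\beta_{i+3}}=\rho^{\ell(i+3)}$.

\noindent$\bullet$ (Variation of the load): By $C^2$ convergence, $p$ has $O(1)$ zeros. By Rolle's theorem, each $y_j$ with $j\le i$ has $O(1)$ intervals of monotonicity. The function $f_{i+1}(p)$ is monotone near the zeros of $\bar u'$ and uniformly Lipschitz elsewhere, so it has total variation $O(1)$. Hence the measure
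\[
\mu:=\rho^{-1}\sum_{j\le i+1}|df_j(y_j)|=|df_i(u)|+\tilde\mu
\]
satisfies $\tilde\mu(S)=o(1)$, and $\mu(I)$ is uniformly small for short intervals $I$ and small $\rho$.

\noindent$\bullet$ (Uniform integrability): By $(\cH2)$, the next edge is a unit edge. We apply \eqref{halve} to it with $H=\rho$. For $\sigma\ge\sigma_*$ its time scale satisfies
\[
\sigma^{1-\beta_{i+3}}\rho^{\beta_{i+2}-1}\le\sigma_*^{1-\beta_{i+3}}\rho^{\beta_{i+2}-1}=\eps\rho^w.
\]
Therefore
\begin{equation}\label{rec}
\omega(s)\le\max\Big\{\frac{\omega(s-L\eps)}2,\ 1,\ \frac{\mu([s-L\eps,s])}{\delta\eps}\Big\}.
\end{equation}
Here $\sigma$ is $\sigma_*$ times the right-hand side, and $\sigma=o(\rho)$. Since $\omega=o(1/\eps)$, the integral of $\omega$ over an interval of length $L\eps$ is $o(1)$. Integrating \eqref{rec} over a subinterval $I$ thus gives
\[
\int_I\omega\,ds\le C\big(|I|+\mu(I)\big)+o(1).
\]
So we may discard small neighborhoods of the zeros of $\bar u$ and $\bar u''$.

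Let $I$ be one of the remaining closed intervals. There $f_i(u)$ is uniformly Lipschitz. For a suitable constant $C_0$, \eqref{rec} gives
\[
(\omega(s)-C_0)_+\le\tfrac12(\omega(s-L\eps)-C_0)_++\frac{\tilde\mu([s-L\eps,s])}{\delta\eps}.
\]
Hence $\int_I(\omega-C_0)_+\,ds\to0$. It remains to show that $\xi\to f_{i+3}(\bar u''')$ in measure on $I$.

\noindent$\bullet$ (Identification of the limit): Fix $\Lambda>0$. By Markov's inequality, all $s\in I$ outside a set of measure $o(1)$ satisfy
\[
\omega(s-\Lambda\eps)\le C_0+1,\qquad\tilde\mu([s-\Lambda\eps,s])=o(\eps).
\]
On such a window we apply Lemma \ref{L3.1} to the edge $[i+2,i+3]$ at level $\sigma_*$. Its hypothesis on $\eta_{i+2}$ holds because $\sigma_*^{\nu_{i+3}}=o(\eps\rho^w)$ by \eqref{gap}. As long as $\xi$ stays bounded, it shows that $u'''=O(1)$, and that $f_{i+3}(u''')=\xi+o(1)$ after a layer of $s$-length $o(\eps)$.

Now $r=h-f_i(u)-\eps_{i+1}f_{i+1}(p)-f_{i+2}(u'')$, and the first and third terms vary by $o(\eps)$ on the window. So in the time $\varsigma=s/\eps$, along a subsequence, $\xi$ converges uniformly to a solution of
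\[
\frac{d\xi}{d\varsigma}=f_{i+2}'(\bar u'')\big(\bar u'''-f_{i+3}^{-1}(\xi)\big),
\]
with $\bar u''$ and $\bar u'''$ frozen at a point of $I$. Solutions of this scalar equation tend monotonically to $f_{i+3}(\bar u''')$, uniformly for points of $I$ and bounded initial values. In particular, $\xi$ does stay bounded on the window. Letting $\Lambda\to\infty$ completes the proof.
\end{proof}

\begin{lemma}\label{L3.4}\emph{(Good oscillators)}
If $[i,i+2]$ is a good edge and $i+2$ is regular, then $(\cR_i)$ holds.
\end{lemma}

\begin{proof}
Put $\eps:=\eps_{i+1}$, so that $T=\rho^w/\eps$. Consider the energy
\[
\cE(u,p,h):=\frac{p^2}2+\int_{f_i^{-1}(h)}^ug\big(f_i(v)-h\big)\,dv,
\]
which is locally Lipschitz in $h$. For bounded $h$, it is bounded, or tends to zero, exactly when both $p$ and $R_i/\rho=h-f_i(u)$ do so. Let $A$ bound its initial value, and stop when it reaches $A+1$. Lemma \ref{L3.1} applies. Thus $\cE$ changes by $o(1)$ in the initial layer, and $W_{i+2}=o(\rho)$ afterwards.

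\noindent$\bullet$ (Energy balance): Let $S$ be an $s$-interval of length at most one after the layer. Freeze $h$ at its initial value $h^0$ and put $Y:=h^0-f_i(u)$. By \eqref{osc}, the increment $[\cE]_S$ of the energy satisfies
\begin{equation}\label{balance}
\Big|[\cE]_S+\int_Sp\,\big\{g(Y)-g(Y-\eps f_{i+1}(p))\big\}\,ds\Big|\le C\osc_Sh+C\int_S|r|\,ds .
\end{equation}
The integrand on the left is nonnegative, so $[\cE]_S\le o(1)$.

Fix $\kappa\in(0,1)$, and suppose that $|S|=1$ and $\cE\ge\kappa$ on $S$. We claim that the integral on the left lies between $c\eps$ and $C\eps$, and that $\int_S|r|\,ds=o(\eps)$. Pass to a subsequence along which $u\to\bar u$ in $C^2$ and $h\to\bar h$. Since $\cE\ge\kappa$, the limit $\bar u$ is not constant. If $\theta_{i+1}=0$, then $\eps=1$ and the claim follows. If $\theta_{i+1}>0$, the integral divided by $\eps$ tends to
\[
\int_S\bar u'f_{i+1}(\bar u')\,g'\big(\bar h-f_i(\bar u)\big)\,ds>0 .
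\]
In this case either $i+2=n$ and $r=0$, or Lemma \ref{L3.3} gives $\int_S|r|\,ds=O(\eps_{i+3})=o(\eps)$. This proves the claim.

\noindent$\bullet$ (Work of the slower variables): Let $j<i$ and $m=i-j$. The function $z:=\rho^{-\ell(j)}y_j$ satisfies $z^{(m)}=u=O(1)$ and $f_j(y_j)/\rho=\eps_jf_j(z)$. Take at most $\lceil1/\eps\rceil$ consecutive unit intervals. By Lemma \ref{L2.2}, the oscillations of $f_j(y_j)/\rho$ on them add up to at most
\[
C\eta_i(T)/\rho+C\eps_j\,\eps^{-\max\{1,m\alpha_j\}}.
\]
This is $o(1)$ by $(\cH2)$, Lemma \ref{L2.1}(3) and $\theta_{i-1}>\theta_{i+1}$. Hence over any number $N$ of consecutive unit intervals, the oscillations of $h$ add up to $o(1)(1+N\eps)$.

Summing \eqref{balance}, we see that on an interval $I$ after the layer where $\cE\ge\kappa$,
\[
[\cE]_I\le o(1)-\tfrac c2\,\eps\lfloor|I|\rfloor.
\]
So the stopping level is not reached, and $\cE\le2\kappa$ once $\eps s$ is large. This gives $(\cR_i)$.
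\end{proof}

Induction from right to left, using Lemmas \ref{L3.2} and \ref{L3.4}, now gives the following.

\begin{proposition}\label{P3.1}\emph{(Relaxation estimate)}
Under $(\cH1)$ and $(\cH2)$, every vertex with only good edges to its right is regular.
\end{proposition}

\subsection{Tracking failure}\label{sec:3.3}
We show that a motion on the last edge that is not good grows before the slower variables can react. For these variables we use one observation.

Let an edge of rate $w_v$ start at the vertex $v$. Choose $\tilde w<w_v$ larger than the rates of all earlier edges, and put $a_j:=\beta_v+(v-j)\tilde w$, so that $a_j>b_j$ for $j<v$. Call a state \emph{$\sigma$-quiet below $v$} if $|y_j|\le\sigma^{a_j}$ for all $j<v$. Suppose that this holds at $t_0$, that $\sigma\to0$, and that
\begin{equation}\label{quiet}
y_v=O(\sigma^{\beta_v})\ \text{on }J,\qquad|J|=O(\sigma^{w_v}|\log\sigma|).
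\end{equation}
Successive integration gives $|y_j|\le(1+o(1))\sigma^{a_j}$ on $J$. Hence $f_j(y_j)=o(\sigma)$ for $j<v$, and the state stays $\lambda\sigma$-quiet for each fixed $\lambda>1$.

\begin{theorem}\label{T3.1}\emph{(Tracking failure)}
Suppose that $(\cH1)$--$(\cH3)$ hold and that $\Delta_j<0$ for some $j$. Then the origin of \eqref{main} is not Lyapunov stable.
\end{theorem}

\begin{proof}
By Lemma \ref{L2.1}(2), some edge is not good. Let $[i,i']$ be the last one, and let $m$ be its length. Then $i'$ is regular by Proposition \ref{P3.1}. We construct nonempty sets $\Omega(\rho)$, on which $\|y\|$ is comparable to $\rho$, and a number $\lambda>1$ with the following property:
\begin{equation}\label{climb}
\text{for small $\rho$, every solution from $\Omega(\rho)$ reaches some $\Omega(\rho')$ with $\rho'\ge\lambda\rho$.}
\end{equation}
Iterating \eqref{climb} proves the theorem. Each $\Omega(\rho)$ includes the condition $W_{i'}\le\rho$. If $i'<n$, it can be met by choosing $y_{i'}$ so that $R_{i'}=0$ and setting the higher coordinates equal to zero.

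\smallskip
\noindent$\bullet$ (Case $m\ge3$): Put $\phi:=g\circ f_i$, and consider first
\begin{equation}\label{twoterm}
u^{(m)}=-\phi(u),\qquad u(0)=0,\qquad u^{(l)}(0)\ge0\quad(1\le l<m),
\end{equation}
with nonzero data. Every solution is initially positive. While $u>0$ we have $u^{(m)}<0$. By downward induction on $l\ge1$, once $u^{(l)}$ is negative, it and all higher derivatives up to order $m$ stay negative. Some derivative of order less than $m$ does become negative, since otherwise $u$ is nondecreasing and eventually $u^{(m)}\le-c<0$. Hence $u$ has a first positive zero $s_1$, and $u^{(l)}(s_1)<0$ for $1\le l<m$.

Let $s_*$ be the last zero of $u''$ in $[0,s_1)$. Then $u'(s_*)\ge u'(0)$, and on $(s_*,s_1)$ we have
\[
\big(\tfrac12u'^2-uu''\big)'=-uu'''>0 .
\]
Therefore $|u'(s_1)|>u'(0)$.

Equation \eqref{twoterm} is invariant under changes of level and of sign. The data with $\max_l|u^{(l)}(0)|^{1/b_{i+l}}=1$ form a compact set. Since the return is transversal, so do the return states of all their solutions. Consequently there are $Z$ and $\lambda>1$ such that $|u'(s_1)|>\lambda^{b_{i+1}}u'(0)$ always holds, and each return state lies, after a change of level and sign, in the relative interior of
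\[
\Sigma:=\{u=0,\ u'=1,\ 0\le u^{(l)}\le Z\ \ (2\le l<m)\}.
\]

Let $\Omega(\rho)$ consist of the states that are $\rho$-quiet below $i$ and satisfy $\pm(u,\dots,u^{(m-1)})\in\Sigma$ and $W_{i'}\le\rho$. Take solutions from $\Omega(\rho)$ with $\rho\to0$. While $s$ and $u,\dots,u^{(m-1)}$ stay bounded, \eqref{quiet} gives $h=o(1)$. Lemma \ref{L3.1} shows that $r$ is bounded and that $W_{i'}=o(\rho)$ after a vanishing layer. By $(\cH3)$, $\eps_j\to0$ for $i<j<i'$. So a subsequence of the solutions of \eqref{scaled} converges, up to sign, to a solution of \eqref{twoterm}, until slightly after its return. This proves \eqref{climb}.

\smallskip
\noindent$\bullet$ (Case $m=2$): Put $\eps_-:=\eps_{i-1}$ and $\eps_+:=\eps_{i+3}$, with the value zero if the index lies outside $[0,n]$. Put $\eps_*:=\max\{\eps_-,\eps_+\}$. By Lemma \ref{L2.1}(1) and $(\cH3)$, we have $\eps_{i+1}=o(\eps_*)$, and also $\eps_*\to0$.

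The function $\phi=g\circ f_i$ is a positive multiple of $\sig_\gamma$, where $\gamma:=\alpha_i\beta_{i+2}$. Let $U$ be the periodic solution of $U''=-\phi(U)$ with $U(0)=1$ and $U'(0)=0$. By symmetry, $\Theta(\vartheta):=\int_0^\vartheta U$ is periodic and $\Theta U'\le0$. We introduce $C^1$ coordinates $a>0$, $\vartheta$ and $\zeta$ by
\[
u=aU(\vartheta),\qquad p=a^{\frac{1+\gamma}2}U'(\vartheta),\qquad z:=\rho^{-\ell(i-1)}y_{i-1}=\zeta+a^{\frac{3-\gamma}2}\Theta(\vartheta).
\]
If $i=0$, everything concerning $z$, $\zeta$ and quietness is omitted. If $i>0$, then $\gamma<3$, since $\beta_i(3-\gamma)/2=\ell(i-1)>0$. Write \eqref{osc} as $p'=-\phi(u)+P$. Using $z'=u$, we find, for a constant $c_0>0$,
\begin{equation}\label{polar}
\begin{gathered}
a'=c_0a^{-\gamma}pP,\qquad\vartheta'=a^{\frac{\gamma-1}2}-c_0a^{-\frac{1+\gamma}2}UP,\\
\zeta'=c_0a^{1-\gamma}\Big(U^2-\frac{3-\gamma}2\,\Theta U'\Big)P .
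\end{gathered}
\end{equation}

Put $\sigma:=\rho\eps_-$, and let $Z$ be a large constant. Let $\Omega(\rho)$ consist of the states that are $\sigma$-quiet below $i-1$ and satisfy $a=1$, $|\zeta|\le Z$ and $W_{i+2}\le\rho$. Here $[i-1,i]$ is an edge by $(\cH2)$. Follow a solution from $\Omega(\rho)$ until
\[
a\in\{\tfrac12,\,2^{\beta_i}\},\qquad\text{or}\qquad|\zeta|=2^{\ell(i-1)}Z,\qquad\text{or}\qquad s=|\log\rho|/\eps_* .
\]
Condition \eqref{quiet} holds with $v=i-1$, because $\sigma^{\beta_{i-1}}=\rho^{\ell(i-1)}$ and
\[
\rho^w/\eps_*\le\rho^w/\eps_-=\sigma^{\beta_{i-1}-1}\rho^{1-\beta_i}\le\sigma^{\beta_{i-1}-\beta_i}.
\]
Thus $h=-\eps_-f_{i-1}(z)+o(\eps_*)$. Lemma \ref{L3.1} applies, and $a,\zeta$ change by $o(1)$ in the initial layer. Afterwards
\[
P=-\big(g'(f_i(u))+o(1)\big)\big(\eps_-f_{i-1}(z)+r+o(\eps_*)\big).
\]

By \eqref{polar} and Lemma \ref{L3.3}, the increments of $a$ and $\zeta$ over one period of $\vartheta$ are
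\begin{equation}\label{avg}
[a]=c_0a^{-\gamma}(\eps_-I_-+\eps_+I_+)+o(\eps_*),\qquad[\zeta]=-c(a)\,\eps_-f_{i-1}(\zeta)+O(\eps_*).
\end{equation}
Here $c(a)>0$ because $\Theta U'\le0$. For small $\rho$ the constant in $O(\eps_*)$ does not depend on $Z$, since $f_{i-1}(z)-f_{i-1}(\zeta)$ is bounded independently of $\zeta$. The coefficients $I_\pm$ are integrals over the unperturbed periodic orbit with parameters $(a,\zeta)$:
\begin{gather*}
I_+=-\oint p\,g'(f_i(u))f_{i+3}(u''')\,ds,\\
I_-=-\oint p\,g'(f_i(u))f_{i-1}(z)\,ds=\oint G(u)\,df_{i-1}(z),\qquad G(u):=\int_0^ug'(f_i(v))\,dv .
\end{gather*}
Both are continuous in $(a,\zeta)$ and positive. Indeed, $u'''$ has the sign of $-p$, while $G(u)$ and $z'$ both have the sign of $u$. Also, $I_+$ does not depend on $\zeta$.

Hence $a$ reaches $2^{\beta_i}$ within $O(1/\eps_*)$ periods, unless $|\zeta|$ reaches its stopping level first. If $\eps_*=\eps_-$ and $Z$ is large, then $|\zeta|$ decreases over each period that starts with $|\zeta|\ge Z/2$. So $|\zeta|\le Z+o(1)$. If $\eps_*=\eps_+$, the number of periods is at most $C/\eps_*$, so $|\zeta|\le Z+C'$, with $C,C'$ independent of $Z$. For large $Z$, in both cases the solution stops at $a=2^{\beta_i}$. Rescaled to the level $2\rho$, this state lies in $\Omega(2\rho)$, which proves \eqref{climb}.
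\end{proof}

\subsection{Asymptotic and finite-time tracking success}\label{sec:3.4}
When all edges are good, the first edge determines the speed of convergence.

\begin{theorem}\label{T3.2}\emph{(Tracking success)}
Suppose that $(\cH1)$ and $(\cH2)$ hold and that $\Delta_j>0$ for $0\le j\le n-3$. Then there are $C,c,\rho_0>0$ such that every solution of \eqref{main} with $\rho:=\|y(0)\|\le\rho_0$ is global, satisfies $\|y(t)\|\le C\rho$, and obeys
\[
\begin{cases}
y(t)=0\quad\text{for }t\ge C\rho^\nu,&\text{if }\nu>0,\\
\|y(t)\|\le C\rho\,e^{-ct},&\text{if }\nu=0,\\
\|y(t)\|\le Ct^{-1/|\nu|},&\text{if }\nu<0 .
\end{cases}
\]
If $\nu>0$, the exponent in the settling time is optimal. If $\nu\le0$, there are arbitrarily small initial data whose solutions never reach the origin. Thus finite-time tracking holds exactly when $\nu>0$.
\end{theorem}

\begin{proof}
\noindent$\bullet$ (Upper bounds): By Lemma \ref{L2.1}(2) and Proposition \ref{P3.1}, $(\cR_0)$ holds with $\nu_0=\nu$. Since $h_0=0$ and $\eta_0=0$, there are $C$ and $L$ such that, for small $\rho$, the bound $W_0(0)\le\rho$ implies
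\[
W_0(t)\le C\rho\quad(t\ge0),\qquad W_0(t)\le\rho/2\quad(t\ge L\rho^\nu).
\]
The first bound makes the solution global. Iterating the second gives $W_0(t)\le2^{-N}\rho$ for $t\ge L\sum_{l<N}(2^{-l}\rho)^\nu$. The three estimates follow.

\noindent$\bullet$ (Lower bounds): Let $[0,i']$ be the first edge. Let $\Omega(\rho)$ consist of the states with $W_{i'}\le\rho$ that satisfy $|u|=1$ if $i'=1$, or $\cE(u,p,0)=1$ if $i'=2$. Follow a solution from $\Omega(\rho)$ until this equality first holds at the level $\rho/2$. The velocities in \eqref{scaled} are bounded, so this takes time at least $c\rho^w$. If $i'=2$, then by \eqref{balance} the energy changes by $o(1)$ in the initial layer and by $O(\eps_1)$ on each later unit interval. In all cases the time needed is therefore at least $c\rho^\nu$.

By then $W_{i'}=o(\rho)$, by Lemma \ref{L3.1}, so the state lies in $\Omega(\rho/2)$. Repeating the argument, we see that the solution cannot reach the origin before the time $c\sum_{l\ge0}(2^{-l}\rho)^\nu$. This sum is infinite if $\nu\le0$.
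\end{proof}

\begin{remark}\label{R3.3}
If $x$ solves \eqref{main}, then $\lambda x$ solves it with the gains $\lambda^{1-\alpha_j}k_j$. So under the hypotheses of Theorem \ref{T3.2}, the basin of attraction can be made to contain any given bounded set.
\end{remark}

\subsection{Evaders with time-dependent gains}\label{sec:3.5}
An evader that modulates its gains can pump energy into an oscillator. Only unit edges are then admissible, and neither $(\cH2)$ nor $(\cH3)$ is needed.

\begin{theorem}\label{T3.3}\emph{(Robust finite-time tracking)}
Let $n\ge2$ and $\alpha_0,\dots,\alpha_{n-1}\in(0,1]$. Robust finite-time tracking holds if and only if \eqref{concave} holds. In that case, small solutions with gains in $[K^{-1},K]$ vanish for $t\ge C_K\|y(0)\|^{\beta_0-\beta_1}$.
\end{theorem}

\begin{proof}
\noindent$\bullet$ (Sufficiency): All edges are unit edges, with rates $w_i=\beta_i-\beta_{i+1}$. Fix $K$, and let the gains vary along the sequence as well. For $a\in\mathbb R$ put $a_K:=\min\{Ka,a/K\}$. Suppose that $h_i=O(\rho)$ on $J$ and that $y_j(t_0)=O(\rho^{\beta_j})$ for $i\le j<n$. We prove two claims by downward induction on $i$:
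\begin{enumerate}
\item[(a)] $y_j=O(\rho^{\beta_j})$ on $J$ for $i\le j\le n$.
\item[(b)] If $h_i\ge a\rho$ on $[t',t]\subset J$ and $(t-t')/\rho^{w_i}\to\infty$, then $\sig_{\alpha_i}(y_i(t))\ge(a_K-o(1))\rho$. The same holds with $y$ replaced by $-y$.
\end{enumerate}
For $i=n$ both hold, with no waiting time, because $y_n=h_n$.

Let $i<n$, and let $A\rho$ bound $|h_i|$ and $|y_i(t_0)|^{\alpha_i}$. Stop when $|y_i|^{\alpha_i}$ reaches $(KA+2)\rho$. Until then $h_{i+1}=O(\rho)$, so the claims for $i+1$ apply. Fix $\kappa>0$, and consider an interval on which
\[
h_i\ge a\rho,\qquad\sig_{\alpha_i}(y_i)\le(a_K-\kappa)\rho .
\]
There $h_{i+1}\ge\kappa\rho/K$. Hence $\dot y_i\ge c\rho^{\beta_{i+1}}$ after a layer of length $o(\rho^{w_i})$. So the interval has length $O(\rho^{w_i})$, and $y_i$ decreases on it by at most $o(\rho^{\beta_i})$. Taking $a=-A$ and $\kappa=1$, and using symmetry, we see that the stopping level is not reached. This gives (a). Letting $\kappa\to0$ gives (b).

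Now let $\|y(t_0)\|\le\rho$. Since $h_0=0$, claim (a) gives $\|y\|=O(\rho)$. Claim (b) gives $y_0(t)=o(\rho^{\beta_0})$, and hence $h_1(t)=o(\rho)$, whenever $(t-t_0)/\rho^{w_0}\to\infty$. Applying (b) successively to $i=1,\dots,n-1$, we get $\|y(t)\|=o(\rho)$ at such times. Since $w_0>0$, the iteration in the proof of Theorem \ref{T3.2} completes this part.

\noindent$\bullet$ (Necessity): If $(\beta_j)$ is strictly concave and $\beta_0\le\beta_1$, then Theorem \ref{T3.2} excludes finite-time tracking already for constant gains. Otherwise, if \eqref{concave} fails, let $[i,i']$ be the last edge of length $m\ge2$. Only unit edges follow it. For these, Lemmas \ref{L3.1} and \ref{L3.2} do not use $(\cH2)$, and the earlier forces enter only through their size and oscillation. Thus $i'$ is regular. Take $k_j=K^{-1}$ for $i<j<i'$ and $k_j=1$ otherwise.

If $m\ge3$, repeat the first case in the proof of Theorem \ref{T3.1} along sequences with $\rho\to0$ and $K\to\infty$. The interior terms of \eqref{scaled} again vanish in the limit. So \eqref{climb} holds for one large $K$ and all small $\rho$.

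If $m=2$, replace $k_i$ by
\[
k_i=1+\frac{(-up)_+}{\max\{|u|^{1/b_i},|p|^{1/b_{i+1}}\}^{b_i+b_{i+1}}}\in[1,2].
\]
This expression does not depend on the level, and $k_i\sig_{\alpha_i}(u)$ is continuous in $(u,p)$, so Lemma \ref{L3.1} remains valid. In the limiting equation $u''=-g(k_i\sig_{\alpha_i}(u))$, the restoring force is strictly stronger on the way back to $u=0$ than on the way out. Hence the speed at $u=0$ increases at each return, and the same argument gives \eqref{climb}. Along the resulting solutions, $k_i$ is a continuous function of time. In both cases robust finite-time tracking fails.
\end{proof}

\begin{remark}\label{R3.4}
The proof of sufficiency remains valid with an additional force $h_0=o(\rho)$. Hence, under \eqref{concave}, local finite-time tracking persists for finitely many pairs whose error equations are coupled by forces of size $o(\max_l\|y^l\|)$, where the $y^l$ are the states of the scalar error equations. This includes flocking terms $\sig_\alpha(y_j^{l'}-y_j^l)$ with $\alpha>\alpha_j$ and bounded weights, which may be directed and time-dependent.
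\end{remark}

\section{Conclusion}\label{sec:4}

We have given a local stability theory for fractional-power feedback of arbitrary order that does not rely on homogeneity. For time-dependent gains with arbitrary positive bounds, condition \eqref{concave} is necessary and sufficient for finite-time tracking. For constant gains under $(\cH2)$ and $(\cH3)$, the signs of the $\Delta_j$ decide stability, and in the stable case the sign of $\nu$ decides finite-time convergence. The values of the gains play no role in either decision.

The classification for constant gains is not complete. It covers almost all exponents for $n\le3$. For $n\ge4$ it omits the polygons in which an edge of length two follows an edge of length at least two. There the fast oscillator need not relax on the time scale of its slower neighbor, and we do not know whether the same criterion holds. The degenerate cases, which include the homogeneous exponents, and a global criterion are also left open here.

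\end{document}
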